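\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{tgpagella}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{exmp}{Example}

\title{College Admissions with Scholarship:\\ A Short Proof of the Common-Ranking Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When can a school be sure that a new scholarship will weakly improve its entering class? \citet{huang2026} answers this question for student-proposing deferred acceptance, assuming that schools use the scholarship choice rule, that all students are eligible for all scholarships, and that students prefer larger awards at any given school. The guarantee holds in every such market exactly when the schools share one ranking of the students. We give a short, self-contained proof. We first observe that, along the algorithm, admission without a scholarship has a fixed quota. One induction then compares the numbers of vacant seats before and after the scholarship is introduced. The proof needs no stability theory, completions of choice rules, intermediate markets, or vacancy chains.
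\end{abstract}

\section{Introduction}\label{sec:intro}

Universities offer merit scholarships in the hope of enrolling stronger students. In a centralized market, however, a student who accepts a new award frees a seat elsewhere, and that seat may draw away someone the university would otherwise have enrolled. \citet{huang2026} shows that the net effect can be negative (Theorem~\ref{thm:neg}). His main welfare theorem identifies the priorities that guarantee a weak improvement. Under the scholarship choice rule, universal scholarship eligibility, and within-school monotonicity of preferences, a new scholarship always weakly improves the school's deferred-acceptance class if and only if all schools rank the students identically (Theorem~\ref{thm:commonrank}).

This paper proves both theorems, under the same assumptions, by a shorter route. The substantial part is the sufficiency of a common ranking. Huang's proof, the only earlier one we know, has two stages. The first identifies deferred acceptance with a serial dictatorship. It shows that the serial-dictatorship outcome is stable and that no other matching is, and it obtains the stability of deferred acceptance from a path-independent completion of the choice rule and results of \citet{hk2015} and \citet{hkw2021}. The second stage adds the new contracts one student at a time. For each addition it follows a vacancy chain, argues that entries into and exits from the school alternate, and pairs them to build an injection between the two classes.

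We replace the first stage with one observation. A student asks for an unfunded seat only after every scholarship level of that school has rejected her, and by then those levels are full for good. The unfunded seats therefore have a fixed quota, and the serial dictatorship can be read directly off the algorithm (Proposition~\ref{prop:sd}).

We replace the second stage with one inequality. As long as the school has a seat left in the new market, every option other than its unfunded seats has at least as many vacancies as at the same turn in the old market. Weakly fewer of the top students have then gone elsewhere, so weakly more have come to the school. Once the school is full in the new market, there is nothing left to prove. We never need to know who took whose seat.

\subsection*{Related Literature}

Deferred acceptance is due to \citet{gs1962}, and the language of contracts to \citet{hm2005}. The model, the two theorems, and the idea of passing through a serial dictatorship belong to \citet{huang2026}. So does the two-student example behind Theorem~\ref{thm:neg}, which we reuse for the necessity part of Theorem~\ref{thm:commonrank}. We do not revisit his axiomatic characterizations.

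Our tools are familiar. Separate quotas for different financial terms are a primitive of the model of Hungarian admissions in \citet{biro2020}; here the quota for unfunded seats has to be derived. It is well known that a common priority turns ordinary deferred acceptance into a serial dictatorship; \citet[Proposition~13]{ey2026} give a version for more general constraints. Our induction adapts the standard argument that adding objects to a serial dictatorship enlarges the set left at every turn. An induction of the same kind appears in the analysis of online matching by \citet{kvv1990}. The extra point here is that a scholarship also removes unfunded seats, and that this loss is harmless until the school is full.

In markets without contracts, \citet{ku2006} study hospitals' incentives to withhold capacity, and \citet{hkn2016} ask whether a school benefits from rising in students' preferences. Both papers consider identical or nearly identical rankings as a special case. Our proofs invoke no result from any of these papers.

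Section~\ref{sec:model} sets out the model. Section~\ref{sec:choicerule} describes the choice rule and the fixed quotas. Section~\ref{sec:welfare} states the two theorems, and Section~\ref{sec:conclude} concludes. All proofs are in Appendix~\ref{sec:appen}.

\section{Model}\label{sec:model}

There are a finite set $\mathcal I$ of $n$ students, a finite set $\mathcal S$ of schools, and a nonempty finite set of possible positive scholarship levels. School $s$ gives the students distinct merit scores $\pi_s(i)$ and finds all of them acceptable. It has $q_s$ seats and offers a set $M^s$ of positive levels. Level $\ell\in M^s$ has an integer capacity $q_s^\ell\geq0$, and $\sum_{\ell\in M^s}q_s^\ell\leq q_s$. Level $0$ stands for unfunded admission.

We assume \textbf{universal scholarship eligibility}: the contracts are all triples $(i,s,\ell)$ with $\ell\in M^s\cup\{0\}$. All students thus face the same \emph{options}, namely the pairs $(s,\ell)$ and the outside option $\emptyset$. Student $i$ has a strict preference $\succ_i$ over the options, with weak version $\succeq_i$, and the options above $\emptyset$ are \emph{acceptable} to her. We also assume \textbf{within-school monotonicity}: $(s,\ell)\succ_i(s,\ell')$ whenever $\ell>\ell'$. For a matching $\mu$, we write $\mu(i)$ for the option assigned to $i$, and $\iota(\mu_s)$ for the set of students at $s$, which we call its \emph{class}.

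Student-proposing \textbf{deferred acceptance} (DA) runs in steps. At each step, every student who is not currently held proposes her best acceptable contract that has not been rejected, if she has one. Every school applies its choice rule to the contracts it holds together with the new proposals, holds those chosen, and rejects the rest permanently. After the first step without a rejection, the held contracts become final and the remaining students receive $\emptyset$.

Classes are compared as follows.

\begin{defn}[Gale domination]
For a given school and sets of students $A$ and $B$, write $A\trianglerighteq^G B$ if $|A|\geq|B|$ and, for each $j\leq|B|$, the $j$-th best member of $A$ has at least the merit of the $j$-th best member of $B$. Write $A\triangleright^G B$ if $A\trianglerighteq^G B$ holds and $B\trianglerighteq^G A$ does not.
\end{defn}

\begin{defn}[Common ranking]
The schools have a \textbf{common ranking} if all the scores $\pi_s$ order the students in the same way. In that case we list the students from best to worst as $i_1,\ldots,i_n$.
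\end{defn}

\section{The Scholarship Choice Rule}\label{sec:choicerule}

Unless stated otherwise, every school uses Huang's \textbf{scholarship choice rule}. Given a set of contracts, school $s$ visits its positive levels in decreasing order. At level $\ell$ it considers the students who have a level-$\ell$ contract in the set and have not yet been chosen, and chooses the level-$\ell$ contracts of the best $q_s^\ell$ of them. Finally, it fills whatever remains of its $q_s$ seats in the same way at level $0$. Here and below, ``the best $k$'' means all of them if there are fewer than $k$.

The number of unfunded seats under this rule depends on the contracts on offer. Nevertheless, give every option a fixed \emph{quota}:
\[
c(s,\ell):=q_s^\ell\quad(\ell\in M^s),\qquad
c(s,0):=q_s-\sum_{\ell\in M^s}q_s^\ell,\qquad
c(\emptyset):=n.
\]
The quotas at school $s$ sum to $q_s$. Given a common ranking and the DA outcome $\mu$, let
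\[
v_t(p):=c(p)-\bigl|\{j\leq t:\mu(i_j)=p\}\bigr|,\qquad 0\leq t\leq n,
\]
be the number of vacancies that the top $t$ students leave at option $p$. Call $p$ \emph{open to $i_t$} if $v_{t-1}(p)>0$.

\begin{prop}\label{prop:sd}
In the model above with a common ranking, the DA outcome satisfies $v_t(p)\geq0$ for all $t$ and $p$, and it gives each student her favorite among the options open to her.
\end{prop}

In words, DA is the serial dictatorship with quotas $c$. This is all that the sufficiency proof needs to know about the mechanism.

\section{Welfare Analysis}\label{sec:welfare}

School $s$ \emph{introduces a scholarship} when it adds a positive level $m\notin M^s$, for which everyone is eligible, with a capacity $q_s^m>0$ such that $q_s^m+\sum_{\ell\in M^s}q_s^\ell\leq q_s$. All merit scores and all other capacities, including $q_s$, stay the same. Any school may already offer scholarships. Preferences in the new market satisfy within-school monotonicity, and preferences in the old market are their restrictions to the old options. Let $\mu$ and $\mu'$ be the DA outcomes of the old and the new market.

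A single disagreement between two schools is enough for a scholarship to do harm.

\begin{thm}[\citealp{huang2026}]\label{thm:neg}
Fix $\mathcal I$, $\mathcal S$, and merit scores without a common ranking. There are capacities, preferences, and a school $s$ introducing a scholarship such that $\iota(\mu_s)\triangleright^G\iota(\mu'_s)$.
\end{thm}

As in Huang's statement, the conclusion holds for any choice rules that follow the merit scores. The proof uses only that a school with one seat accepts a lone proposal and keeps the higher-merit of two unfunded proposals.

\subsection{Common Priority Ranking}

The main theorem says that such disagreements are the only obstacle.

\begin{thm}[\citealp{huang2026}]\label{thm:commonrank}
Fix $\mathcal I$, $\mathcal S$, and the merit scores. Consider markets with the scholarship choice rule, universal scholarship eligibility, and within-school monotonicity. The schools have a common ranking if and only if, for all capacities, scholarship levels, and preferences, and for every introduction of a scholarship by a school $s$,
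\[
\iota(\mu'_s)\trianglerighteq^G\iota(\mu_s).
\]
\end{thm}

The sufficiency proof uses only two features of the change at $s$: the total capacity is fixed, and no positive level loses quota. It therefore applies equally when $s$ adds several levels at once or enlarges existing ones. The second feature cannot be replaced by the weaker requirement that awards become more generous.

\begin{exmp}
Three students are commonly ranked $i_1,i_2,i_3$. School $u$ has one unfunded seat. School $s$ has two seats, one of which carries a scholarship, and it raises that scholarship from $h$ to $m>h$. The acceptable options, from best to worst, are
\[
i_1:\ (s,m),(u,0);\qquad
i_2:\ (s,m),(s,h);\qquad
i_3:\ (u,0),(s,m),(s,h),(s,0).
\]
With award $h$, student $i_1$ attends $u$ and the class of $s$ is $\{i_2,i_3\}$. With award $m$, student $i_1$ takes the scholarship, $i_2$ is unmatched, and $i_3$ attends $u$. The new class $\{i_1\}$ does not Gale-dominate the old one.
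\end{exmp}

\section{Conclusion}\label{sec:conclude}

Each assumption in Huang's theorem has a simple role. Universal eligibility and within-school monotonicity make the scholarship choice rule act through fixed quotas. They also ensure that nobody misses a school's lost unfunded seats while it has any seat left. A common ranking lets us compare the two markets turn by turn. The theorem then follows by counting the students who go elsewhere.

\newpage
\begin{appendices}
\section{Omitted Proofs}\label{sec:appen}

\subsubsection*{Proof of Proposition~\ref{prop:sd}}

\begin{proof}
At a step of DA, the \emph{applicants} to an option are the students held there or proposing there. No student is an applicant to two options at once, so every positive-level option $p$ keeps its best $c(p)$ applicants. In particular, it is full from its first rejection onward.

A student applies to $(s,0)$ only after all positive levels of $s$ have rejected her, because she is eligible for them and prefers them. So whenever $(s,0)$ has an applicant, those levels are full and exactly $c(s,0)$ seats remain. Thus \emph{every} option $p\neq\emptyset$ keeps its best $c(p)$ applicants at every step. No quota is exceeded, which gives $v_t\geq0$.

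If $i_t$ strictly prefers $p$ to $\mu(i_t)$, then $p\neq\emptyset$ and $p$ has rejected her. At that step, and hence at every later step, $p$ holds $c(p)$ students ranked above her. So $p$ is not open to her. Her own assignment is open to her, since $v_{t-1}(\mu(i_t))=v_t(\mu(i_t))+1>0$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:neg}}

\begin{proof}
Choose schools $s,u$ and students $i,j$ with $\pi_s(i)>\pi_s(j)$ and $\pi_u(j)>\pi_u(i)$. Give every school one seat and no scholarship, and let $s$ introduce a level $m$ with capacity one. The acceptable options, from best to worst, are
\[
i:\ (u,0),\ (s,m),\ (s,0);\qquad\qquad j:\ (s,m),\ (u,0).
\]
Other students find nothing acceptable, and everyone ranks $(s,m)$ above $(s,0)$. In the old market both students propose to $u$, which keeps $j$, and $i$ goes on to $s$. In the new market $i$ proposes to $u$ and $j$ to $s$, and both are accepted. Hence $\iota(\mu_s)=\{i\}\triangleright^G\{j\}=\iota(\mu'_s)$.
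\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:commonrank}}

\begin{proof}
\emph{(Necessity.)} This is Theorem~\ref{thm:neg}.

\medskip\noindent
\emph{(Sufficiency.)} Primes refer to the new market. Regard $(s,m)$ as an option of the old market with quota $0$. It is never open there, so Proposition~\ref{prop:sd} describes both markets with the same options and the same preferences.

Let $a_r$ and $a'_r$ count the students among $i_1,\ldots,i_r$ who attend $s$ under $\mu$ and $\mu'$. It suffices to show that $a_r\leq a'_r$ for every $r$: if $i_r$ is the $j$-th best member of the old class, the new class then has at least $j$ members ranked weakly above $i_r$.

Fix $r$. Since $a_r\leq q_s$, we may assume that $a'_r<q_s$. The new quotas at $s$ sum to $q_s$, so some option $w$ of school $s$ has $v'_r(w)>0$. This option is open to each of $i_1,\ldots,i_r$ in the new market. We show by induction on $t=0,\ldots,r$ that
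\begin{equation}\label{eq:vac}
v_t(p)\leq v'_t(p)\qquad\text{for every option }p\neq(s,0).
\end{equation}

For $t=0$ this holds because only $(s,0)$ has lost quota. Let $1\leq t\leq r$ and put $x:=\mu'(i_t)$. Student $i_t$ weakly prefers $x$ to every option open to her in the \emph{old} market. Indeed, $x\succeq_{i_t}w\succeq_{i_t}(s,0)$, and any other such option is also open to her in the new market by the induction hypothesis. So if $x$ is open to her in the old market, she takes it there too, and both sides of \eqref{eq:vac} change equally. If it is not, then $v_t(x)=0\leq v'_t(x)$, while at every other option $v'$ stays the same and $v$ does not rise. This proves \eqref{eq:vac}.

Each option outside school $s$, including $\emptyset$, has the same quota in both markets. By \eqref{eq:vac} with $t=r$, it receives no more of $i_1,\ldots,i_r$ in the new market than in the old. Summing over these options gives $r-a'_r\leq r-a_r$, as required.
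\end{proof}

\end{appendices}

\end{document}
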